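# Protection Zones Are Necessary and Sufficient for Constant-Rate Spectrum Admission With One-Sided Operation-Time Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum administrator who admits secondary users while primary users are idle leaks when the primary users operate. We study this leak for one timeslot and an arbitrary pairwise conflict graph. An admission rule must never harm an active primary user, must satisfy one-sided differential privacy, and must admit every unblocked secondary user with probability at least a constant. We determine which families of networks allow such a rule. They are exactly those in which the primary users can be grouped into protection zones, with each primary user in boundedly many zones and each conflict set a union of boundedly many zones. Given the zones, independent false activations suffice. Our main theorem is the converse: every rule, however it correlates its decisions, forces such zones to exist, with a bound independent of the numbers of users.**

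***Index Terms*—Dynamic spectrum sharing, operation-time privacy, one-sided differential privacy, protection zones, local biclique cover.**

## I. Introduction

Dynamic spectrum sharing lets secondary users (SUs) transmit when the primary users (PUs) that they would disturb are idle. Dong, Gong, Ma, and Guo [1] showed that the resulting assignments can reveal the operation times of the PUs. They proposed a differentially private auction, PriDSS, as a remedy.

PriDSS charges every winner against the threshold of every PU, active or not [1, Algorithm 2], so it never uses the room left by an idle PU. Pure two-sided differential privacy and certain protection of active PUs make this unavoidable (Section III-B). To use idle time, one may let an observer learn that a PU is idle, while limiting the evidence that it is active. This is one-sided differential privacy [10], [11].

The question behind [1] then takes a definite form: *in which networks can idle spectrum be used privately at only a constant-factor loss?* Hiding each PU separately gives an admission probability that decays exponentially in the number of PUs an SU can disturb. Grouping PUs into zones can do much better. A general rule, however, may inspect the whole activity pattern and correlate all its decisions, so it could conceivably succeed where no grouping does.

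We prove that it cannot. Our results concern pairwise conflicts, one timeslot, and rules that guarantee an admission probability, the *rate*, to every unblocked SU. The *zone number* $z$ is the least integer for which there are zones such that each PU lies in at most $z$ zones and each conflict set is a union of at most $z$ zones.

- *Sufficiency:* Random false activations of zones give one-sided $\varepsilon$-privacy and rate $(1-e^{-\varepsilon/z})^z$. They also give a truthful auction with this welfare ratio.
- *Necessity:* If any safe, one-sided $\varepsilon$-private rule has rate $c$, then $z\le f(\varepsilon,c)$. The function $f$ does not depend on the network.
- *Self-improvement:* Consequently, a constant rate at one privacy level, however weak, implies a constant rate at every privacy level.

Necessity is the main contribution. It also covers online auctions, and sealed-bid auctions that must serve genuine bidders in the presence of decoys. We do not prove it for sealed-bid auctions judged only by total reported welfare.

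Section II reviews related work. Sections III and IV give the model and the problem. Section V presents the scheme and the main theorem, and Section VI proves necessity. Section VII evaluates some network families, and Section VIII concludes.

## II. Related Works

We review work on PU privacy, on private constraints, and on the structure of Boolean matrices.

About PU privacy, Bahrak *et al.* [2] proposed buffer timeslots and grouping of PUs. Clark and Psounis [3] studied false PU entries, and Wang *et al.* [4] optimized dummy signals. Salama *et al.* [5] examined the trade-off among location privacy, interference, and utility. In the 3.5 GHz band, radars are protected through dynamic protection areas, whose activation suspends a list of transmitters [6]. Cryptographic systems such as [7] address an untrusted coordinator. Zones and dummies are thus established ideas, and we claim no novelty for them.

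About private constraints, Hsu *et al.* [8] allow some constraints to be violated. Muñoz Medina *et al.* [9] forbid violations, and show that pure differential privacy then confines the output to solutions feasible for every database. Doudalis *et al.* [10] introduced one-sided privacy and a randomized response that releases each nonsensitive record with probability $1-e^{-\varepsilon}$. Takagi *et al.* [11] used a related definition to announce safe locations with one-sided error. Our scheme is this randomized response applied to zones.

About matrix structure, the zone number is the local biclique cover number, or bipartite degree [12], of the conflict graph. Hambardzumyan, Hatami, and Hatami [13] conjectured that Boolean matrices of bounded factorization norm are signed sums of boundedly many blocky matrices. Tomon [14] proved this for matrices without large all-ones submatrices, and the conjecture was settled in [15]. These theorems do not apply directly here. Admission probabilities may vary anywhere in $[c,1]$, so a private rule supplies no exact factorization, and we need a union rather than a signed sum.

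Our proof borrows several ideas. Lemma 1 is a packing argument, related to the link between privacy and communication in [16]. Lemma 2 uses the score function, as in the score attack [17]. Lemma 5 is inspired by the unboundedness of triangular truncation [18].

In summary, earlier work analyzes particular mechanisms or particular hard instances. We know of no earlier characterization of the conflict graphs that admit a private rule of constant rate.

## III. System and Adversary Model

### A. System Model

Let $X$ and $Y$ be the finite sets of PUs and SUs. Each SU $y$ has a public *conflict set* $E_y\subseteq X$ of PUs that it would harm. This is the model of [1] when each individual interference term is either zero or above the PU's threshold.

The set $S\subseteq X$ of active PUs is secret. An SU is *free* if $E_y\cap S=\emptyset$. An *admission rule* outputs a random set $W\subseteq Y$ with law $\mu_S$. It is *safe* if it admits only free SUs.

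### B. Adversary Model

As in [1], the adversary controls the SUs, sees all of $W$, and knows the rule and the network.

Under pure two-sided differential privacy, every $\mu_S$ has the same support as $\mu_X$. A safe rule then never admits an SU with $E_y\ne\emptyset$, as follows also from [9]. We therefore use the one-sided notion.

*Definition 1 (One-Sided Privacy [10], [11]):* For $\varepsilon>0$, a rule is *$\varepsilon$-private* if for all $S$, $m$, and $W$,
$$\mu_{S\cup\{m\}}(W)\le e^{\varepsilon}\mu_S(W).$$

An adversary who knows every other status can raise the odds that $m$ is active by a factor of at most $e^\varepsilon$. Idle timeslots may be revealed.

## IV. Secondary Users Selection Problem

### A. Problem Formulation

*Definition 2 (Rate):* A rule has *rate* $c\in(0,1]$ if, for every $S$, it admits each free SU with probability at least $c$.

*Definition 3 (Zone Number):* A *zone* is a subset of $X$. The *zone number* is the least $z\ge1$ for which there is a family of zones such that each PU lies in at most $z$ of them and each $E_y$ is a union of at most $z$ of them.

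### B. Rate and Social Welfare

*Proposition 1:* Suppose that SUs do not interfere with one another. Consider a mechanism that is safe and $\varepsilon$-private for every bid vector. Each of the following guarantees, if it holds for all $S$ and all bids, yields a safe $\varepsilon$-private rule of rate at least $c/2$.

1. In a sealed-bid auction, for every set of genuine bidders (unknown to the mechanism), their expected welfare is at least $c$ times the total bid of the free genuine bidders.
2. In an online auction with irrevocable decisions, where arrivals may stop at any time, the expected welfare is at least $c$ times the optimum.

Conversely, a rule of rate $c$ gives both guarantees.

*Proof:* In the first case, set all bids to 1 and let $y$ be the only genuine bidder. In the second, let the $i$th SU bid $(1+2/c)^i$. The earlier bids total less than $c/2$ times the $i$th bid. Since the stream may stop after the $i$th SU, that SU must be admitted with probability at least $c/2$ when free. For the converse, run the rule and ignore the bids. ∎

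## V. Secondary Users Selection With Protection Zones

Suppose that each PU lies in at most $z_1$ zones and each $E_y$ is the union of at most $z_2$ designated zones.

**Algorithm 1: Zone-Based Selection**

1. Close every zone that contains an active PU.
2. Close each other zone independently with probability $e^{-\varepsilon/z_1}$.
3. Admit each SU whose designated zones are all open.

*Theorem 1:* Algorithm 1 is safe and $\varepsilon$-private, with rate $(1-e^{-\varepsilon/z_1})^{z_2}$. Under any public downward-closed constraint among the SUs, a Vickrey–Clarke–Groves (VCG) auction among the admitted SUs is truthful, is $\varepsilon$-private, and earns in expectation at least this fraction of the optimal safe welfare.

*Proof:* Safety and the rate are immediate. Activating one more PU affects at most $z_1$ zones, and multiplies the probability of either state of such a zone by at most $e^{\varepsilon/z_1}$. This proves privacy.

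Admission does not depend on bids, so VCG remains truthful. Its allocation and payments depend on $S$ only through $W$. Finally, the admitted part of an optimal safe allocation is feasible, and linearity of expectation gives the welfare bound. ∎

*Theorem 2 (Main Theorem):* For every $\varepsilon>0$ and $c\in(0,1]$ there is a number $f(\varepsilon,c)$ such that every network with a safe $\varepsilon$-private rule of rate $c$ has zone number at most $f(\varepsilon,c)$.

Thus, for any fixed $\varepsilon$, a family of networks has rates bounded away from zero if and only if its zone numbers are bounded.

## VI. Performance Analysis

We now prove Theorem 2. Fix a safe $\varepsilon$-private rule of rate $c$. The letter $C$ denotes constants that depend only on $\varepsilon$ and $c$, and $C_b$ may also depend on $b$.

We first show that a rule forces the conflict sets to overlap only in limited ways (Lemmas 1–5). We then reduce the theorem to one weighted inequality (Lemma 6), and prove that inequality by showing that its best constant $\rho$ is at most a power of $\log\rho$.

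### A. Flats and Cells

A *measure* is a function $X\to[0,\infty)$, summed over sets. The *scale* of a positive number is the least $2^i$, $i\in\mathbb Z$, that is at least that number.

A *flat* is an intersection of conflict sets, and $X$ counts as a flat. The *closure* of a set is the least flat containing it. A *subflat* of $F$ is a flat properly contained in $F$. The *rank* $\operatorname{rk}F$ is the largest $\ell$ for which there is a chain of flats $F_0\subsetneq\dots\subsetneq F_\ell=F$. A flat that does not contain $F$ meets $F$ in a subflat.

A *$b$-cell of $y$* is a set obtained from $E_y$ by deleting at most $b$ flats. Put
$$p=ce^{-\varepsilon},\qquad h=\lfloor 1/p\rfloor,\qquad \gamma=p/e,\qquad t=\lceil 2(h+1)/\gamma^2\rceil .$$

*Lemma 1:* Every flat has rank at most $h$. For every $b\ge1$ there is a random set $R\subseteq X$ such that, whenever $U$ is a $b$-cell of $y$ and $m\in U$,
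$$\Pr[m\notin R\text{ and }E_y\setminus R\subseteq U]\ge p^b. \tag{1}$$

*Proof:* Let $R_0=\bigcup_{y\in W}E_y$ with $W\sim\mu_\emptyset$. Let $G$ be a flat and $m\notin G$. Some $y$ has $G\subseteq E_y$ and $m\notin E_y$. Under $\mu_{\{m\}}$, this $y$ is admitted with probability at least $c$, and no admitted SU conflicts with $m$. Privacy therefore gives
$$\Pr[G\subseteq R_0,\ m\notin R_0]\ge p .$$
Similarly, $\Pr[m\notin R_0]\ge p$ for every $m$. The union of $b$ independent copies of $R_0$ satisfies (1).

For a chain $F_0\subsetneq\dots\subsetneq F_\ell$, choose $m_i\in F_i\setminus F_{i-1}$. The $\ell$ events $\{F_{i-1}\subseteq R_0,\ m_i\notin R_0\}$ are disjoint, so $\ell p\le1$. ∎

*Lemma 2:* For every measure $\lambda$ there are vectors $u_m$ $(m\in X)$ and $w_y$ $(y\in Y)$ of norm at most 1 in a Euclidean space such that
$$\sum_m\lambda(m)\langle u_m,w\rangle^2\le\|w\|^2\quad\text{for all }w, \tag{2}$$
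and $\langle u_m,w_y\rangle\ge\gamma$ whenever $m\in E_y$ and $\lambda(E_y)\le1$.

For every $b$ there are also vectors of norm at most 1 that satisfy (2), and for which $\langle u_m,w_y\rangle\ge\gamma p^b$ whenever $m$ lies in a $b$-cell $U$ of $y$ with $\lambda(U)\le1$.

*Proof:* Let $N_m$ be independent Poisson variables with means $\lambda(m)$, and let $S=\{m:N_m>0\}$. Let $\nu=\mathbb E\mu_S$ and $\nu_m=\mathbb E\mu_{S\cup\{m\}}$, so $\nu_m\le e^\varepsilon\nu$. In $L^2(\nu)$ define
$$u_m=e^{-\varepsilon}(1-\nu_m/\nu),\qquad w_y=\mathbf 1[y\in W].$$
Both are bounded by 1 in absolute value. For $m\in E_y$, safety gives
$$\langle u_m,w_y\rangle=e^{-\varepsilon}\nu[y\in W]\ge p\,e^{-\lambda(E_y)} .$$
The identity $\mathbb E[N_m\phi(N)]=\lambda(m)\mathbb E\phi(N+\mathbf e_m)$ for Poisson variables gives
$$\mathbb E[w(W)(N_m-\lambda(m))]=-e^\varepsilon\lambda(m)\langle u_m,w\rangle .$$
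The variables $N_m-\lambda(m)$ are orthogonal with variances $\lambda(m)$. Bessel's inequality now yields (2).

For the second statement, take $R$ from Lemma 1. Let $u_m^R,w_y^R$ be the vectors just constructed for the restriction of $\lambda$ to $X\setminus R$. Form the direct sum over $R$, weighted by the law of $R$, and take $u_m=(\mathbf 1[m\notin R]u_m^R)_R$ and $w_y=(w_y^R)_R$. Jensen's inequality preserves (2). For $m\in E_y$, every term of $\langle u_m,w_y\rangle$ is nonnegative, and on the event in (1) the term is at least $\gamma$. ∎

### B. Counting Flats

A tuple of at least $h$ points is *generic* if all its subtuples of length $h$ have the same closure $F$. We then say that it *spans* $F$, and all its entries lie in $F$.

Generic tuples can be built greedily. Having chosen $m_1,\dots,m_{i-1}\in F$, call a subflat of $F$ *forbidden* if it is the closure of a subset of these points. There are at most $2^{i-1}$ such subflats. Choose $m_i\in F$ outside all of them. Along any $h$ entries the closure grows strictly until it equals $F$, so the tuple spans $F$.

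*Lemma 3:* Let $\lambda_1,\dots,\lambda_t$ be measures. Call a generic tuple $(m_1,\dots,m_t)$ *visible* if some SU has $b$-cells $U_1,\dots,U_t$ with $m_i\in U_i$ and $\lambda_i(U_i)\le1$ for all $i$. Then
$$\sum_{\text{visible}}\ \prod_i\lambda_i(m_i)\le C_b\sum_i\lambda_i(X).$$

*Proof:* First take one measure $\lambda$, and consider generic $t$-tuples contained in a set $E_y$ with $\lambda(E_y)\le1$. Use the first family of vectors in Lemma 2. Call $m'$ a *partner* of $m$ if $\langle u_m,u_{m'}\rangle\ge\gamma^2/2$. By (2), the partners of any point have mass at most $4/\gamma^4$.

Each tuple under consideration has $\|\sum_iu_{m_i}\|\ge t\gamma$. So some $i$ satisfies $\sum_{i'}\langle u_{m_i},u_{m_{i'}}\rangle\ge t\gamma^2$, and at least $t\gamma^2/2\ge h+1$ entries are partners of $m_i$. Choose $h$ of these in positions other than $i$. They determine the spanned flat, which has mass at most 1 and contains the remaining entries. Hence these tuples have total $\lambda^{\otimes t}$-mass at most
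$$t\binom th(4/\gamma^4)^h\lambda(X). \tag{3}$$

Now take independent copies $R_1,\dots,R_t$ of $R$, and put $\lambda=t^{-1}\sum_i\lambda_i|_{X\setminus R_i}$. For a visible tuple with SU $y$, with probability at least $p^{bt}$ we have $\lambda(E_y)\le1$ and $\lambda(m_i)\ge\lambda_i(m_i)/t$ for all $i$. Take expectations in (3). ∎

It will matter that $t$ does not depend on $b$.

*Lemma 4:* Fix a measure $\alpha$ and a set $Z\subseteq X$. As $Z'$ ranges over the sets obtained from $Z$ by deleting at most $b$ flats, the positive values $\alpha(Z')$ have at most $C_b$ scales.

*Proof:* We induct on the rank of the closure of $Z$. Let $Z_0=Z\setminus\bigcup_iG_i$ have the least positive mass among these sets. No $G_i$ contains $Z$, so each $Z_i=Z\cap G_i$ has a closure of smaller rank. (In rank zero there can be no $G_i$.) Any positive $\alpha(Z')$ is within a factor $b+1$ of
$$\max\{\alpha(Z_0),\ \max_i\alpha(Z'\cap Z_i)\}.$$
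Apply induction to each $Z_i$, and recall that ranks are at most $h$. ∎

### C. Overlaps Across Scales

The next lemma shows that few PUs lie in many nearly disjoint cells of very different sizes.

*Lemma 5:* For every $b$ there are an integer $n$ and a number $\delta>0$, depending only on $\varepsilon,c,b$, with the following property. Let $\alpha$ be a measure and let $\kappa\ge2$. For $i$ in a finite index set, let $U_i$ be a $b$-cell, let $P_i\subseteq U_i$, and let $D_i>0$. Suppose that
$$\alpha(U_i)\le D_i,\qquad \alpha(P_i\cap P_{i'})\le D_i/\kappa\quad(i'\ne i).$$
Let $X^*$ consist of the points that lie in $n$ sets $P_i$ whose numbers $D_i$ differ pairwise by factors of at least $\kappa$. Then
$$\alpha(X^*)\le C_b\,\kappa^{-\delta}\sum_iD_i .$$

*Proof:* Put $\Sigma=\sum_iD_i$ and $q=\sqrt\kappa$. We may assume that $\eta=\alpha(X^*)/\Sigma$ lies in $(0,1]$. By Markov's inequality, the points of $X^*$ that lie in at most $2/\eta$ cells $U_i$ form a set $X'$ of mass $M\ge\eta\Sigma/2$.

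Write $\gamma_b=\gamma p^b$, and choose an integer $r$ with $\gamma_b^2r/8\ge2+\sqrt{2r}$. Let $n$ be the number of nodes of the complete $r$-ary tree of depth $r$. For each $m\in X'$, label a copy of this tree by $n$ indices witnessing $m\in X^*$, so that $D_i$ increases in preorder.

*A random measure.* Make each index *live* independently with probability $\sigma=\eta/4$. Call $m\in X'$ *selected* if the live indices $i$ with $m\in U_i$ are exactly the labels $i_0,\dots,i_r$ of a root-to-leaf path in its tree. This has probability between $\beta/2$ and $\beta$, where $\beta=r^r\sigma^{r+1}$.

For selected $m$, put $a_m=\alpha(m)$ and $\lambda(m)=a_m/D_{i_r}$. Both are zero for other points. If $i$ is live, every selected point of $U_i$ has $i$ on its path, so $\lambda(U_i)\le1$.

Take the second family of vectors in Lemma 2, and write $w_i$ for the vector of the SU to which $U_i$ belongs. Define
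$$T=\sum_m a_m\,u_mu_m^{\mathsf T}.$$
For selected $m$ and $0\le s<r$, let $\Pi_1,\dots,\Pi_4$ be the spectral projections of $T$ for the four intervals
$$[0,\,D_{i_s}/q),\quad[D_{i_s}/q,\,D_{i_{s+1}}/q),\quad[D_{i_{s+1}}/q,\,qD_{i_r}),\quad[qD_{i_r},\,\infty).$$
Since $\langle u_m,w_{i_s}\rangle\ge\gamma_b$, we have
$$\gamma_b^2/4\le\langle u_m,\Pi_1w_{i_s}\rangle^2+\|\Pi_2u_m\|^2+\|\Pi_3w_{i_s}\|^2+\|\Pi_4u_m\|^2. \tag{4}$$
Multiply by $a_m$, sum over $m$ and $s$, and take expectations. The left side becomes at least $\gamma_b^2r\beta M/8$. We bound the four terms on the right.

*First term.* For a fixed index $i_s=i$, the projection $\Pi_1$ is fixed, and the contribution is at most $\langle T\Pi_1w_i,\Pi_1w_i\rangle\le D_i/q$. The total is at most $\Sigma/q$.

*Second term.* For fixed $m$, the second intervals are disjoint as $s$ varies. The expected total is at most $\beta M$.

*Fourth term.* Let $v$ be a unit eigenvector of $T$ with eigenvalue $\theta$. If $qD_{i_r}\le\theta$, then $a_m\le\lambda(m)\theta/q$. By (2), the sum of $a_m\langle u_m,v\rangle^2$ over these $m$ is at most $\theta/q$. Summing over an eigenbasis and over $s$ gives at most $r\operatorname{tr}(T)/q\le r\Sigma/q$.

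*Third term.* Fix $i$. If $i$ labels a non-leaf node in the tree of $m$, let $\mathcal P_i(m)$ be the set of root-to-leaf paths through that node. Otherwise let $\mathcal P_i(m)$ be empty. For $\ell\in\mathcal P_i(m)$, let $J(m,\ell)$ be the third interval associated with this path and node. Let $\chi(m,\ell)$ indicate that the $r$ labels of $\ell$ other than $i$ are live.

Expanding $w_i$ in an eigenbasis shows that the contribution of $i$ is at most $\mathbf 1[i\text{ live}]\,V_i$, where
$$V_i=\max_\theta\sum_{m}\sum_{\ell\in\mathcal P_i(m)}\alpha(m)\chi(m,\ell)\mathbf 1[\theta\in J(m,\ell)].$$
The variable $V_i$ is independent of whether $i$ is live. Also,
$$V_i^2\le\sum_{(m,\ell),(m',\ell')}\alpha(m)\alpha(m')\chi(m,\ell)\chi(m',\ell')\,\mathbf 1[J(m,\ell)\cap J(m',\ell')\ne\emptyset].$$

Each child of the node labeled $i$ defines an interval $[D_{\min}/q,\,qD_{\max})$, with the extremes taken over its subtree. This interval contains $J(m,\ell)$ for all paths through that child. The $r$ intervals are disjoint, by the preorder labeling and $q^2=\kappa$. Two families of $r$ disjoint intervals have at most $2r$ intersecting pairs. So for any $m,m'$, at most a $2/r$ fraction of the pairs of paths contribute.

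If the trees of $m$ and $m'$ share no label other than $i$, then $\mathbb E[\chi(m,\ell)\chi(m',\ell')]=\sigma^{2r}$. The remaining pairs $(m,m')$ have total mass at most $nD_i^2/\kappa$, since a second common label $i'$ puts $m'$ in $P_i\cap P_{i'}$. Therefore
$$\mathbb EV_i\le\sqrt{2/r}\;\sigma^r\sum_m\alpha(m)|\mathcal P_i(m)|+r^r\sqrt n\,D_i/q .$$
Since $\sum_i|\mathcal P_i(m)|=r^{r+1}$, the third terms have expected total at most $\sqrt{2r}\,\beta M+C_b\Sigma/q$.

The four bounds and the choice of $r$ give $\beta M\le C_b\Sigma/q$. Hence $\eta^{r+2}\le C_b\kappa^{-1/2}$, and we may take $\delta=1/(2r+4)$. ∎

### D. From Weights to Zones

For a measure $\alpha$ and a flat $F$, let $g_k(F)$ be the least mass left in $F$ after deleting at most $k$ subflats.

*Lemma 6:* Let $1\le k_F\le k$, and suppose that $\sum_Fg_{k_F}(F)\le\rho\,\alpha(X)$ for every measure $\alpha$. Then there are zones $Z_F$, each obtained from $F$ by deleting at most $k'=2^{2kh}$ subflats, such that every PU lies in at most $2\rho$ of them. Every flat is a union of at most $(k'+1)^h$ of these zones.

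*Proof:* By the minimax theorem, there is a random choice of at most $k_F$ subflats of each $F$ such that, for every $m$,
$$\sum_{F\ni m}\Pr[m\text{ is not covered by the subflats chosen for }F]\le\rho .$$
Let $B_F$ consist of the points of $F$ covered with probability greater than $1/2$. Build a tuple for $F$ greedily from points of $B_F$.

Suppose that it reached length $2kh$. Each subflat would contain fewer than $h$ entries, so $k$ subflats would cover fewer than $kh$ entries. But the expected number covered exceeds $kh$. Thus the construction stops earlier, and its at most $k'$ forbidden subflats cover $B_F$.

Delete these subflats from $F$ to obtain $Z_F$. Each point of $Z_F$ is uncovered with probability at least $1/2$, which gives the bound $2\rho$. Finally, $F$ is the union of $Z_F$ and the deleted subflats, and we recurse on the rank. ∎

By Lemma 6, Theorem 2 follows from the next statement.

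*Theorem 3:* There are constants $k$ and $C$, depending only on $\varepsilon$ and $c$, such that every measure $\alpha$ satisfies $\sum_Fg_k(F)\le C\alpha(X)$.

### E. Proof of Theorem 3

We induct on $\operatorname{rk}X\le h$. In rank zero, $X$ is the only flat and the claim is trivial.

Restricting the PUs to a flat $F\ne X$ gives a network with a rule of the same parameters. Its flats are the flats contained in $F$. So the inequality holds inside every flat $F\ne X$, with constants $k^-$ and $C^-$.

Put $k_{h+1}=1$. For $j=h,\dots,0$, define
$$b_j=(k_{j+1}+1)^h,\qquad k_j^\circ=b_j+2^t,\qquad k_j=2k_j^\circ+k^- .$$
Let $b=k_0$, the largest of these constants. For $F$ of rank $j$, write $g(F)=g_{k_j}(F)$.

Let $\rho\ge1$ be least such that $\sum_Fg(F)\le\rho\,\alpha(X)$ for all $\alpha$. It is finite because there are finitely many flats. Lemma 6 supplies zones $Z_F$, each PU lying in at most $2\rho$ of them. It also supplies constants $k'$ and $b^*=(k'+1)^h$, which do not depend on $\rho$.

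Put $L=\log_2(4\rho)$, and write $x\lessapprox x'$ for $x\le CL^Cx'$. We will prove that
$$\sum_Fg(F)\lessapprox\alpha(X)\quad\text{for every }\alpha. \tag{5}$$
Then $\rho\le CL^C$, so $\rho\le C$, and the theorem follows with $k=k_0$. Fix $\alpha$, which by continuity we may take to be positive everywhere. The scale of a nonempty set means the scale of its mass.

**Step 1: A set for each scale.** We construct sets $X_D\subseteq X$, indexed by powers of two, such that
$$\sum_D\alpha(X_D)\lessapprox\alpha(X). \tag{6}$$
They will have the following property. If $U$ is a $b$-cell of scale $D$ and $F$ is a flat with $\alpha(U)\le(b+1)\alpha(U\cap F)$, then
$$D\lessapprox\alpha(U\cap F\cap X_D). \tag{7}$$

Let $A$ be a large constant, and define
$$\Lambda_h=b+1,\qquad\kappa_j=(L\Lambda_j)^A,\qquad\Lambda_{j-1}=\kappa_j\Lambda_j .$$
All these numbers are $\lessapprox1$. We take $A$ large enough that $\kappa_j\ge\max(2b,4k',2^{t+2})$.

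A nonempty $b$-cell $U$ *exposes* a flat $G$ of rank $j$ if
$$\alpha(U)\le\Lambda_j\alpha(U\cap G),\qquad\alpha(U\cap G')\le\alpha(U\cap G)/\kappa_j\ \text{ for all subflats }G'\text{ of }G .$$
If $U$ is a cell of $y$, the second condition forces $G\subseteq E_y$. Thus $U\cap G$ is $G$ with at most $b$ subflats deleted. For each exposed $G$, fix one exposing cell $U_G$. Let $D_G$ be its scale, and let $P_G=U_G\cap G$.

Fix $j$ and abbreviate $\Lambda=\Lambda_j$, $\kappa=\kappa_j$. Let $\Sigma$ be the sum of $D_G$ over the exposed flats of rank $j$. We claim that
$$\Sigma\lessapprox\alpha(X). \tag{8}$$

First consider the $N$ such flats with a given value $D_G=D$. Let $H$ be the set of points lying in more than $\Lambda'$ of their sets $P_G$, where $\Lambda'$ is chosen below. Then $\alpha(H)\le ND/\Lambda'$. Call $G$ *crowded* if $\alpha(P_G\cap H)\ge\alpha(P_G)/2$.

For crowded $G$, build $t$-tuples greedily in $P_G\cap H$. At every step the available mass is at least $\alpha(P_G)/4\ge D/(8\Lambda)$. These tuples span $G$, and they are visible for the measures $\lambda_i=\alpha|_H/D$. By Lemma 3, at most $C\Lambda^tN/\Lambda'$ flats are crowded. Choose the integer $\Lambda'\le C\Lambda^t$ so that this is at most $N/2$.

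Discard the crowded flats. For the others, put $P'_G=(P_G\setminus H)\cap Z_G$. Intersecting with $Z_G$ removes mass at most $k'\alpha(P_G)/\kappa$, so $\alpha(P'_G)\ge D/(8\Lambda)$.

Do this for all $D$, and let $d(m)$ be the number of sets $P'_G$ containing $m$. Then
$$d(m)\le2\rho,\qquad\sum_m\alpha(m)d(m)\ge\Sigma/(16\Lambda), \tag{9}$$
and each scale contributes at most $\Lambda'$ to $d(m)$.

Distinct flats of equal rank meet in a subflat of each. Hence Lemma 5 applies to every subfamily of the triples $(U_G,P'_G,D_G)$. Put $d_0=2n\Lambda'\lceil\log_2\kappa\rceil$, and let $d\ge d_0$. A point with $d(m)\ge d$ lies in at least $2nd/d_0$ sets whose numbers $D_G$ differ pairwise by factors of at least $\kappa$.

Keep each triple independently with probability $d_0/d$. Such a point retains $n$ of these sets with probability at least $1/2$. Taking expectations in Lemma 5 gives
$$\alpha\{m:d(m)\ge d\}\le C\kappa^{-\delta}(d_0/d)\,\Sigma .$$
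Sum over $d\le2\rho$ and use (9):
$$\frac{\Sigma}{16\Lambda}\le d_0\,\alpha(X)+C\kappa^{-\delta}d_0L\,\Sigma .$$
Here $d_0\le C\Lambda^t\log\kappa$ and $\kappa=(L\Lambda)^A$. For a large enough constant $A$, the last term is at most $\Sigma/(32\Lambda)$. This proves (8).

Let $X_D$ be the union of the $P_G$, of all ranks, for which $D_G$ is within a factor $4\Lambda_0$ of $D$. Then (8) implies (6).

To prove (7), choose a flat $G\subseteq F$ that maximizes $\Lambda_{\operatorname{rk}G}\,\alpha(U\cap G)$. Comparison with $F$ and with the subflats of $G$ shows that $U$ exposes $G$. Each of $U\cap G$ and $P_G$ is $G$ minus at most $b$ subflats, and $b$ subflats carry at most half the mass of either set. So their intersection has at least half the mass of each. It follows that $D_G$ is within a factor $4\Lambda_0$ of $D$, and that $\alpha(U\cap P_G)\ge D/(4\Lambda_0)$. This proves (7).

**Step 2: Dominant flats.** For each flat $F$, fix subflats attaining $g(F)$ and call them its *children*. The rest of $F$ is its *core*, of mass $g(F)$. Call $F\ne X$ *dominant* if $g(F)\ge g(F')$ whenever $F\subseteq F'\ne X$. We show that
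$$\sum_{F\text{ dominant}}g(F)\lessapprox\alpha(X). \tag{10}$$

Let $F$ be dominant of rank $j$, with $g(F)>0$ of scale $\Delta$. Choose $y$ with $F\subseteq E_y\ne X$. Starting from $E_y$, repeatedly replace each flat that strictly contains $F$ by its core and its children. This produces a tree with at most $b_j$ nodes, whose leaves either equal $F$ or do not contain $F$. Delete the leaves of the second kind from $E_y$, obtaining a cell $U$. The set $U\setminus F$ is covered by cores of flats above $F$, so dominance gives
$$\alpha(U\setminus F)\le b_j\,g(F).$$

Put $\tau=tb^*$. Call $F$ *far* if $g_{k_j^\circ}(F)\ge\rho^\tau g(F)$, and *near* otherwise. If $F$ is near, also delete from $U$ the subflats attaining $g_{k_j^\circ}(F)$.

We now draw a random greedy $t$-tuple spanning $F$. At step $i$, let $U_i$ be $U$ minus the forbidden subflats, and let $D_i$ be its scale. At most $2k_j^\circ\le k_j$ flats have been deleted, none containing $F$. So $U_i$ is a $b$-cell with $\alpha(U_i\cap F)\ge g(F)$, and (7) applies. Draw $m_i$ from $\alpha$ conditioned on $U_i\cap F\cap X_{D_i}$.

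By (7), each tuple has probability $\lessapprox\prod_i\alpha(m_i)/D_i$. Thus
$$1\lessapprox\sum_{\text{tuples that can be drawn for }F}\ \prod_i\frac{\alpha(m_i)}{D_i}. \tag{11}$$
Different flats give different tuples, because a tuple determines the flat it spans.

*Near flats.* Here $\Delta\le D_i\le C\rho^\tau\Delta$. So for fixed $\Delta$ there are at most $CL^t$ possible vectors $(D_1,\dots,D_t)$. The tuples with a given vector are visible for $\lambda_i=\alpha|_{X_{D_i}}/D_i$. By Lemma 3 and (11), the number of near flats with this $\Delta$ is
$$\lessapprox\sum_{D\ge\Delta}\alpha(X_D)/D .$$
Multiply by $\Delta$ and sum over powers of two. By (6), the near flats contribute $\lessapprox\alpha(X)$ to (10).

*Far flats.* Here at most $k_j^\circ$ flats have been deleted, so $D_i\ge\rho^\tau\Delta/2$. For fixed $\Delta$, put
$$\xi=\sum_{D\ge\rho^\tau\Delta/2}\alpha|_{X_D}/D .$$
We define a random measure $\lambda\le\xi$. Make each zone $Z$ live independently with probability $1/(4\rho)$. Give each live zone an independent label $D_Z$, uniform among the at most $C$ scales that Lemma 4 lists for $Z$. Set
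$$\lambda(m)=\frac1{b^*}\min\Bigl\{\xi(m),\ \frac{\alpha(m)}{\max\{D_Z:Z\ni m,\ Z\text{ live}\}}\Bigr\},$$
with $\lambda(m)=0$ if no live zone contains $m$.

Consider step $i$ of a tuple for a far flat. Write $E_y$ as a union of at most $b^*$ zones. With probability at least $\rho^{-b^*}/C$, both of the following hold:

- Each of these zones $Z$ that meets $U_i$ is live, and its label is the scale of $Z\cap U_i$.
- No other zone containing $m_i$ is live.

The probability bound uses that $m_i$ lies in at most $2\rho$ zones. On this event, $\lambda(U_i)\le1$ and $\lambda(m_i)\ge\alpha(m_i)/(b^*D_i)$.

Apply Lemma 3 to $t$ independent copies of $\lambda$ and take expectations. By (11), the number of far flats with this $\Delta$ is $\lessapprox\rho^\tau\xi(X)$. Their total contribution to (10) is therefore
$$\lessapprox\rho^\tau\sum_D\alpha(X_D)\sum_{\Delta\le2D/\rho^\tau}\frac\Delta D\ \le\ 4\sum_D\alpha(X_D)\lessapprox\alpha(X).$$
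This proves (10).

**Step 3: All flats.** Let $F\ne X$ have rank $j$. Choose $F'$ maximizing $g$ subject to $F\subseteq F'\ne X$. Then $F'$ is dominant. Starting from $F'$, pass to a child containing $F$ for as long as possible, and call the last flat $F''$. We have $g(F'')\le g(F')$, and each $F'$ has at most $C$ possible flats $F''$.

If $F\ne F''$, the children of $F''$ meet $F$ in at most $k_{j+1}$ subflats. Since $k_j\ge k_{j+1}+k^-$, the value $g(F)$ is at most $g_{k^-}(F)$ computed for the restriction of $\alpha$ to the core of $F''$. By the induction hypothesis inside $F''$, these values sum to at most $C^-g(F'')$.

So all flats assigned to one pair $(F',F'')$ contribute at most $(1+C^-)g(F')$. Together with (10) and $g(X)\le\alpha(X)$, this proves (5). Theorem 3, and hence Theorem 2, follows. ∎

## VII. Performance Evaluation

We evaluate the characterization analytically in four settings.

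*1) Changing the privacy level.* Suppose that a network has a safe $\varepsilon$-private rule of rate $c$, and let $z=\lceil f(\varepsilon,c)\rceil$. By Theorems 1 and 2, for every $\varepsilon'>0$ it has a safe $\varepsilon'$-private rule of rate $(1-e^{-\varepsilon'/z})^z$. In the new rule, each SU's admission depends only on the PUs in its own conflict set and on shared coins.

*2) Sparse overlaps.* Suppose that any two SUs have at most one conflicting PU in common. Let $d$ be the degeneracy of the conflict graph, that is, the largest minimum degree of a subgraph.

Orient the edges with outdegree at most $d$. Use all singletons as zones, and give each SU one more zone consisting of the PUs that point to it. This shows $z\le d+1$. Conversely, a zone used by two SUs has at most one PU, so each zone covers a star. Charging edges to leaves shows that a subgraph with $v$ vertices has at most $zv$ edges, so $d\le2z$.

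Such networks therefore allow a constant rate exactly when their degeneracy is bounded. For example, if the conflict sets are the axis-parallel lines of the grid $\{1,\dots,d\}^d$, the best rate tends to zero as $d$ grows.

*3) Planar exclusion disks.* Equal disks can cut nested sets $\{1\}\subset\dots\subset\{1,\dots,d\}$ from $d$ collinear PUs. Lemma 1 then limits the rate to $e^\varepsilon/(d-1)$. Now enlarge each disk of radius $r$ to the at most nine squares that it meets in a grid of side $r$. Using the squares as zones, Algorithm 1 serves every SU with no active PU within distance $(1+\sqrt2)r$ with probability at least $(1-e^{-\varepsilon})^9$, at any density of users.

*4) Dependence on the zone number.* Exponential loss in $z$ cannot be avoided in general. Let $\varepsilon\le1$, let $|X|=\lceil d/\varepsilon\rceil$, and take all $d$-subsets as conflict sets. Then $z\le d$. When $S=X\setminus E_y$, the output is $\{y\}$ with probability at least $c$. Under $\mu_\emptyset$ it is therefore $\{y\}$ with probability at least $ce^{-\varepsilon(|X|-d)}\ge ce^{-d}$. Summing over the at least $\varepsilon^{-d}$ SUs gives $c\le(e\varepsilon)^d$.

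## VIII. Conclusion

For pairwise conflicts in one timeslot, safe admission at a constant rate with one-sided operation-time privacy is possible exactly when the zone number is bounded. Falsely activated protection zones therefore achieve a constant rate on every family of networks where any rule does.

The bound $f(\varepsilon,c)$ from our proof is very large, and its true growth is open. It is also open whether necessity extends to sealed-bid auctions judged only by total reported welfare, and what replaces the zone number under aggregate interference.
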